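# A √n Threshold for Privacy Attacks on Almost-Stable Marriage in Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

If one side of a marriage market colludes and can rerun the matching algorithm, it can learn the preferences of the other side. We ask how much stability must be given up to prevent this. We answer the question up to logarithmic factors for centralized markets with $n$ agents per side and independent, uniformly random honest preferences.

Let $\operatorname{polylog} n\le t\le n$. We give an algorithm that reads only the top $t$ choices of each honest agent. With high probability over the honest preferences, it returns a perfect matching with $O(n\log^2 n/\sqrt t)$ blocking pairs for every input of the attacker. We also give a polynomial-time attack on every algorithm that guarantees at most $n/(\sqrt t\operatorname{polylog} n)$ blocking pairs. The attack recovers the ranks of the top $t$ choices with average error $o(t)$.

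Privacy therefore has a threshold at about $\sqrt n$ blocking pairs. Below it, whole preference lists can be approximately reconstructed. Above it, all but a vanishing fraction of each list can be hidden from any number of executions.

## 1 Introduction

Residents, students and job applicants give their rankings to a clearinghouse and expect them to stay confidential. The clearinghouse can protect its input, but it must announce a matching. Fahrenkrog-Petersen, Figiel, Melnyk, Milentijević and Schmid [1] showed that this output is enough for an attack. Colluding hospitals that rerun the matching with different lists learn all first choices from any stable algorithm. They learn all lists from the Gale-Shapley algorithm in which hospitals propose. That work closes by calling for privacy-preserving algorithms and asking how much the best algorithm has to reveal.

A designer may accept a few blocking pairs in exchange for confidentiality. The attacks of [1] rely on exact stability, and a single blocking pair can invalidate an inference. It is thus unclear whether privacy costs a constant number of blocking pairs or a constant fraction of all pairs.

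**Our Contribution.** We determine this cost for uniformly random honest preferences. As in [1], the whole other side colludes and chooses its lists adaptively. The following results hold with high probability, for $\operatorname{polylog} n\le t\le n$.

- One attack works against every algorithm that guarantees at most $n/(\sqrt t\operatorname{polylog} n)$ blocking pairs. With $O(t^2\log n)$ executions, it estimates the ranks of the top $t$ choices with average error $o(t)$. The algorithm may be randomized, may keep state, and need not be known to the attacker (Theorem 1).
- A new algorithm, Reserve&Repair, reads only the top $t$ choices and guarantees $O(n\log^2n/\sqrt t)$ blocking pairs (Theorem 2).

Together they show that, for $1\le b\le n^{1-\varepsilon}$, the best algorithm with at most $b$ blocking pairs leaks $\widetilde\Theta(\min\{n^2,\;n^3/b^2\})$ bits over its lifetime (Corollary 1). In particular, allowing $n^{0.49}$ blocking pairs does not prevent approximate reconstruction of whole lists. Allowing $n^{0.51}$ lets the server hide everything below rank $\widetilde O(n^{0.98})$.

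**Example.** The following informal picture explains the threshold. The hospitals know the beginning of one resident's list and want its next entry. They choose $u$ hospitals outside the known part and submit lists that keep these vacant for as long as possible. The other residents are pushed about $n/u$ places down their lists, so each remaining hospital rejects about $n/u$ of them. The hospitals in the known part rank the victim last.

The server now has three options. It can fill the vacancies out of turn, which costs about $u$ blocking pairs. It can let the victim pass the rejected residents, which costs about $n/u$. Or it can move the victim down the list and reveal a new entry. For $u=\sqrt n$, both ways of protecting the victim cost about $\sqrt n$.

## 2 Related Work

The attack model is due to [1], which is the closest earlier work. Its algorithm-independent attacks assume exact stability and recover first choices, or whole lists when all honest lists coincide. Its privacy guarantees require distinct first choices or a market that splits into clusters. Cryptographic protocols, beginning with Golle [4], hide the computation but not what the output implies.

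Theorem 1 is a reconstruction theorem in the sense of Dinur and Nissim [3], who showed that subset sums with error $o(\sqrt n)$ reveal almost all of a database. We take that viewpoint from them. Their decoding method does not apply directly, because our attacker must first force the server to use the entries of interest. Differentially private matching has been studied for schools with large capacities [5] and for goods in large supply [6], and metric privacy for minimum-cost matching [7]. These guarantees concern a bounded number of releases.

Blocking pairs have been traded against the size of the matching [8] and against distributed running time [9, 10]. Communication lower bounds for stable marriage [11] concern one execution on worst-case inputs. When both sides are random, lists of polylogarithmic length already admit perfect stable matchings [12, 13]. Here one side is chosen by an adversary who may know the other side's short lists.

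Two earlier ideas shaped our constructions. Ashlagi, Kanoria and Leshno [14] showed that a slight imbalance strongly favors the short side, and Reserve&Repair creates such an imbalance on purpose. Gonczarowski [15] showed how a coordinated receiving side can steer rejection chains when it knows the proposers' lists. Our attack steers them without this knowledge, and despite blocking pairs.

## 3 Privacy Attacks

### 3.1 Model

**Almost-stable marriage.** There are $n$ honest agents $H$ and $n$ dishonest agents $D$. Their strict, complete lists form the matrices $\Pi^H$ and $\Pi^D$. We write $\mathrm{rk}_h(d)$ for the position of $d$ in the list of $h$, and call it the *rank* of the pair $(h,d)$. A pair *blocks* a matching if both agents prefer each other to their partners. Being unmatched is worse than any partner.

**Centralized model.** The rows of $\Pi^H$ are independent uniform permutations, drawn once. In each execution the server receives a matrix $\Pi^D$ and announces a matching. Its algorithm may use randomness and remember earlier executions. It is *$b$-stable on $\Pi^H$* if every announced matching has at most $b$ blocking pairs with respect to $\Pi^H$ and the submitted $\Pi^D$.

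**Adversarial model.** One attacker controls $D$, sees each matching, and chooses each $\Pi^D$ adaptively. Completing a matching creates no blocking pair, so the attacker may treat every matching as perfect. The *leakage* of an algorithm is the supremum, over all attackers and numbers of executions, of the mutual information between $\Pi^H$ and the attacker's view.

**Notation.** Let $L=\lceil\log_2n\rceil$, and let $n$ be sufficiently large. The graph $\Gamma_s$ consists of the pairs of rank at most $s$, and $\Gamma_s(X)$ is the neighborhood of $X$ in it. We use Chernoff bounds for sums of independent Bernoulli or hypergeometric variables [17]. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $L$.

## 4 Theoretical Results

### 4.1 Matching Algorithms

**Propose&Reject with a reserve.** Fix $t$. For $S\subseteq H$, let $M(S)$ be the result of the Gale-Shapley algorithm [2] in which the agents of $H\setminus S$ propose, using only their top $t$ choices. Let $Z(S)$ be the set of dishonest agents who receive no proposal. The set of proposals does not depend on the order in which they are made [16]. Letting the agents of $S'\setminus S$ start last therefore gives
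$$S\subseteq S'\ \Longrightarrow\ Z(S)\subseteq Z(S').\tag{1}$$

**Reserve&Repair.** Withholding agents leaves vacancies, which keeps the proposal process short. The difficulty is to place the withheld agents afterwards. We choose them so that the vacancies they leave are ones they rank highly.

> **Algorithm 1: Reserve&Repair**
>
> 1. Compute a perfect matching $\sigma$ in $\Gamma_{L^2}$. Set $S=\emptyset$ and $q=\lceil n/\sqrt t\rceil$.
> 2. Repeat $q$ times: if some $h\notin S$ has $\sigma(h)\in Z(S)$, add it to $S$. Otherwise add any $h\notin S$.
> 3. Take $M(S)$, and match each $h\in S$ with $\sigma(h)\in Z(S)$ to $\sigma(h)$.
> 4. While the matching is not perfect, augment it along a shortest augmenting path whose new edges lie in $\Gamma_{L^2}$.
>
> If a step is impossible, output a fixed perfect matching.

We analyze the algorithm in Section 4.3. First we show what no algorithm can hide.

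### 4.2 Algorithm-Independent Leakage

**Theorem 1.** *Let $L^{390}\le t\le n$ and $b\le n/(L^{65}\sqrt t)$. There is a randomized polynomial-time attack with $O(t^2\log n)$ executions that has the following property for a $1-o(1)$ fraction of the matrices $\Pi^H$. Against any algorithm that is $b$-stable on $\Pi^H$, it outputs with probability $1-o(1)$ numbers $\mathrm{est}_h(d)$ such that*
$$\sum_{h\in H}\sum_{d\in D}\bigl|\mathrm{est}_h(d)-\min\{\mathrm{rk}_h(d),t\}\bigr|\le \frac{nt^2}{\sqrt L}.$$

For comparison, the constant estimate $t$ has error about $nt^2/2$. We have not optimized the powers of $L$.

The attack builds up its knowledge in stages. A rough picture of the top $r$ choices lets it force selected agents away from partners it has already seen. This yields a rough picture of a longer prefix. Once $r$ exceeds $\sqrt t$ by a polylogarithmic factor, the attack reads off the top $t$ choices.

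#### 4.2.1 Parameters and typical matrices

Let $K=L^5$, and let $r^*$ be the least power of $K$ with $r^*\ge K^5\sqrt t$. The *scales* are the powers of $K$ from $K^{13}$ to $r^*$. The letter $k$ denotes a scale, and $r$ denotes a scale with $r\ge K^{16}$. For each $r$ put
$$u=\frac{n}{K^3r},\qquad a=\left\lceil\frac{nK^9}{r^2}\right\rceil .$$
Since $r^*\le K^6\sqrt t$ and $t\ge K^{78}$, we have
$$b\le n/K^{52},\qquad b\le u/K^4,\qquad Kr\le n^{2/3},\qquad u\ge n^{1/3}.\tag{2}$$

We use three batch sizes:
$$m_0=\lfloor n/K^{34}\rfloor,\qquad m_1=\lfloor n/K^4\rfloor,\qquad m_2=\max\{1,\lfloor n/(Lt)\rfloor\}.$$
For each such $m$, fix a partition of $H$ into at most $2n/m$ *batches* of size at most $m$. For a batch $W$, let the agents of $H\setminus W$ pick their favorite remaining partner in index order. Let $Z_W$ be the set of $|W|$ agents left over.

Fix a split of $D$ into two halves whose sizes differ by at most one. For a half $E$, let $\bar E$ be the other half, and let $f_h$ be the favorite of $h$ in $\bar E$. Call $z\in E$ *quiet* if every $h$ prefers $f_h$ to $z$. Define
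$$N(z)=\{g\in H:\ z\in\Gamma_K(h)\text{ and }f_h\in\Gamma_K(g)\text{ for some }h\ne g\}.$$

**Lemma 1.** *With probability $1-o(1)$, the following hold for both halves $E$, all scales and all batches $W$.*

- **(T1)** *Each $d\in D$ satisfies $|\Gamma_s(d)|\le2s$ for $s\ge K$, and $|\Gamma_{Kk}(d)\cap W|\le k$. For $m_2$-batches, $|\Gamma_t(d)\cap W|\le L$. At most $L$ agents $h$ have $f_h=d$.*
- **(T2)** *If $B\subseteq H$, $s\ge K$ and $s|B|\le n/10$, then $|\Gamma_s(B)\cap E|\ge s|B|/8$.*
- **(T3)** *Let $Z\subseteq D$ and $B\subseteq H$ satisfy $|Z|\le2u$ and $u/L^3\le|B|\le n/(10K)$. Then at least $K|B|/8$ agents of $\Gamma_K(B)\cap\bar E$ lie outside $\Gamma_K(\Gamma_{Kr}(Z)\setminus B)$.*
- **(T4)** *If $S\subseteq H$, $C\subseteq D$ and $|S||C|k\ge n^2L$, then at least $n$ pairs of $S\times C$ have rank in $(k/2,k]$.*
- **(T5)** *Let $A,Z\subseteq D$ be disjoint, with $|A|=a$ and $|Z|\le2u$. Then at least $ar/(8K^3)$ agents of $\Gamma_{r/K^3}(A)$ lie outside $W\cup\Gamma_{Kr}(Z)$.*
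- **(T6)** *At least $0.06n$ agents of $E$ are quiet. For each $h$, at least $n/(30L)$ of its last $\lfloor n/(3L)\rfloor$ choices within $E$ are quiet. At most $n^{3/4}$ agents $z\in E$ lie in $\Gamma_{n^{2/3}}(N(z))$.*
- **(T7)** *For $m_0$-batches, $|W\cap\Gamma_{K^{16}}(Z_W)|\le m_0/(2K^{17})$.*
- **(T8)** *If $d\in E$ and $\mathrm{rk}_h(d)\le t$, then the position of $d$ in the list of $h$ restricted to $E$ is at most $\mathrm{rk}_h(d)/2+t/L$.*

*Proof.* The four counts in (T1) are binomial, with means at most $s$, $k/K^3$, $1$ and $3$. The set $Z_W$ is independent of the lists of $W$, so the count in (T7) is binomial with mean at most $m_0/K^{18}$. In (T8), the number of agents of $E$ in a given prefix is hypergeometric. Chernoff bounds and union bounds give these three properties.

For (T2) and (T3), fix the sets and first expose all lists outside $B$. In (T3), take $s=K$. The excluded set is now determined, and it has size at most $4uK^2r\le n/10$ unless (T1) fails. Expose the top $s$ entries of the lists in $B$ one at a time. With conditional probability at least $1/4$, an entry is new, lies in the required half, and is not excluded. The failure probability is thus at most $e^{-s|B|/32}$. For each size of $B$, there are at most $n^{|B|}$ choices of sets in (T2) and $n^{|B|+2u+1}$ in (T3). The union bound succeeds because $s\ge L^5$ and, in (T3), $u\le L^3|B|$.

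The count in (T4) has mean at least $nL/2$. It falls below $n$ with probability $e^{-\Omega(nL)}$, and there are $4^n$ pairs of sets.

For (T5), put $x=ar/K^3\le n$. An agent's top $Kr$ choices avoid $Z$ with probability at least $1-2/K^2$. Given this, its top $r/K^3$ choices meet $A$ with probability at least $x/(2n)$. The count therefore has mean at least $0.4x$, and it falls below $x/8$ with probability $e^{-\Omega(x)}$. Since $x\ge K^9\max\{a,u\}$, a union bound over $A$, $Z$ and $W$ applies.

For (T6), any $j$ given agents of $E$ are all quiet with probability $(1-j/(|\bar E|+j))^n$. This tends to $e^{-2j}$ for $j=1,2$. By Chebyshev's inequality, $(e^{-2}/2+o(1))n>0.06n$ agents of $E$ are quiet.

Next fix $h$. The agents that would be quiet if $h$ were ignored form a superset of the quiet agents, independent of the list of $h$. When this set has size at least $0.06n$, it contains $n/(30L)$ of the last $\lfloor n/(3L)\rfloor$ choices of $h$ in $E$, except with probability $e^{-\Omega(n/L)}$. These choices all come after $f_h$, except with probability $e^{-\Omega(n)}$. A union bound over $h$ gives the second claim.

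Finally, summing over triples $(z,h,g)$ shows that the last count in (T6) has mean $O(K^2n^{2/3})$. Markov's inequality completes the proof. ∎

For the rest of Section 4.2, fix a matrix satisfying (T1)–(T8) and an algorithm that is $b$-stable on it.

#### 4.2.2 Menus and sketches

The attacker treats one batch $W$ and one half $E$ at a time. For each $w\in W$ it keeps a set $F_w\subseteq E$ of *recorded* partners. The *menu* of $w$ is $E\setminus F_w$.

In a *menu execution*, the attacker declares some agents of $W$ *active*. All other honest agents are *inactive*. Each $d\in D$ begins its list with the active agents that have $d$ on their menu, in index order. It ends its list with the remaining active agents. After the execution, each active $w$ that was matched on its menu has its partner added to $F_w$.

A *pass* of length $T$ runs $T$ menu executions for every batch of a given size and each half, starting each time from empty sets $F_w$.

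The attacker's knowledge is stored in sketches. A graph $G\subseteq H\times D$ is a *$k$-sketch* if:

- **(S1)** every honest agent has degree at most $8k$;
- **(S2)** at most $n/L^4$ edges of $G$ have rank above $Kk$;
- **(S3)** every matching in $\Gamma_k\setminus G$ has at most $n/(L^4k)$ edges.

We will need a robust form of the usual monotonicity of picking sequences.

**Lemma 2.** *Agents with menus take turns while two sets $X,X'$ grow, where initially $X\subseteq X'$. In a regular turn, $X'$ gains the agent's favorite menu element outside $X'$, if there is one. In the same turn, $X$ gains either nothing or the agent's favorite menu element outside $X$. In an irregular turn, each set gains at most one arbitrary element. Then $|X\setminus X'|$ never exceeds the number of irregular turns.*

*Proof.* An irregular turn increases $|X\setminus X'|$ by at most one. Suppose that $x$ enters $X\setminus X'$ in a regular turn. Then $X'$ gained an element $y$ that the agent prefers to $x$. By the choice of $x$, the element $y$ was already in $X$. So $y$ leaves $X\setminus X'$ in that turn. ∎

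#### 4.2.3 Forcing agents onto their menus

The server would like to hide an active agent by matching it off its menu, for example to a recorded partner. The following menu execution, which we call a *probe at scale $r$*, limits how often it can do so.

The probe uses sketches $G_1,G_2,G_3$ at the scales $k_1=r/K^3$, $k_2=r/K$ and $r$, and a *pool* $P\subseteq E$. The attacker forms $Z$ by including each agent of $P$ independently with probability $p=u/n$. An agent $w\in W$ is active if $F_w\cap Z=\emptyset$. Thus $Z$ is on the menu of every active agent. Let $Y$ be the set of inactive agents with a $G_3$-neighbor in $Z$.

Each $d$ ranks the following classes from top to bottom, using index order within a class.

| Class | Members |
|---|---|
| 4 | for $d\in E$, active agents with $d$ on their menu; for $d\in\bar E$, the agents of $Y$ |
| 3 | other inactive $h$ with $(h,d)\notin G_1\cup G_2$ |
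| 2 | other inactive $h$ with $(h,d)\in G_2\setminus G_1$ |
| 1 | other inactive $h$ with $(h,d)\in G_1$ |
| 0 | active agents that do not have $d$ on their menu |

**Lemma 3.** *Suppose that $P$ contains at least $n/(30L)$ quiet agents. With probability $1-O(1/L)$ over $Z$, every perfect matching with at most $b$ blocking pairs matches fewer than $nK^9/r^2$ active agents off their menus.*

*Proof.* Let all agents of $W$, in index order, pick their favorite remaining menu element, if any. Call the set of picks $X_0$. It does not depend on $Z$.

Let $P'$ consist of the quiet agents $z\in P$ that lie outside $X_0\cup\Gamma_{Kr}(N(z))$ and on no edge of $\Gamma_r\setminus G_3$ or $G_3\setminus\Gamma_{Kr}$. A maximal matching of $\Gamma_r\setminus G_3$ meets all its edges. By (S3), these edges therefore have at most $(r+1)n/(L^4r)$ dishonest endpoints. Together with (S2), (T6) and $|X_0|\le n/K^4$, this gives $|P'|\ge n/(40L)$.

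With probability $1-O(1/L)$, the following all hold:

- (a) $|Z|\le2u$ and $|Z\cap P'|\ge u/(80L)$;
- (b) $|Y\setminus\Gamma_{Kr}(Z)|\le u/L^3$;
- (c) at most $u/L^3$ agents $z\in Z\cap P'$ have $N(z)\cap Y\ne\emptyset$.

Indeed, (a) is a Chernoff bound. By (S2), the count in (b) has mean at most $u/L^4$. For (c), note that $|N(z)|\le4K^2$ by (T1), and that $z\in P'$ has no $G_3$-neighbor in $N(z)$. The count in (c) thus has mean at most $np\cdot4K^2\cdot8rp=32u/K$. Markov's inequality gives (b) and (c).

Fix such a $Z$ and a perfect matching with at most $b$ blocking pairs.

*Step 1: almost all agents of $Y$ get one of their top $K$ choices.* Let $B$ be the set of those that do not, and suppose $|B|>u/L^3$. By (T1) and (b), we have $|B|\le4uKr+u\le n/(10K)$. Consider the at least $K|B|/8$ agents $d\in\bar E$ given by (T3). Each has a member of $B$ in class 4 who prefers $d$ to its partner. So $d$ is in a blocking pair or is matched into $Y$. In the latter case, the choice of $d$ forces its partner to lie in $B$ or in $Y\setminus\Gamma_{Kr}(Z)$. Hence
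$$K|B|/8\le b+|B|+u/L^3\le3|B|,$$
a contradiction. Thus $|B|\le u/L^3$.

*Step 2: at least $u/L^2$ inactive agents are matched at rank above $r$.* We count the partners of $Z\cap P'$.

Apply Lemma 2 to the turns of $W$. Let $X'$ collect the picks that define $X_0$, and let $X$ collect the actual on-menu partners of active agents. A turn is regular unless its agent is in a blocking pair. So at most $b$ agents of $Z\cap P'$ have an active partner.

Now let $z\in Z\cap P'$ be matched to $h\in Y\setminus B$. Since $z$ is quiet, $h$ prefers $f_h$ to $z$. Either $(h,f_h)$ blocks, or $f_h$ is matched to another agent $g\in Y$. By (T1), the case $g\in B$ occurs for at most $L|B|$ agents $h$. If $g\notin B$, then $g\in N(z)$, and (c) applies. In total, $O(u/L^2)$ agents of $Z\cap P'$ have a partner that is active or in $Y$.

By (a), at least $u/L^2$ agents of $Z\cap P'$ remain. Their matching edges are not in $G_3$. By the definition of $P'$, these edges have rank above $r$.

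*Step 3: at least $n/K^4$ inactive agents are matched at rank above $k_2$.* Take a set $B'$ of $\lceil u/L^2\rceil$ agents from Step 2. By (T2) and (S1), at least
$$(r/8-16k_2)|B'|\ge 4n/K^4$$
agents of $\Gamma_r(B')\cap E$ have no edge of $G_1\cup G_2$ to $B'$. Each is in a blocking pair or has a partner in class 3 or 4.

At most $b$ of them are in blocking pairs, and at most $|W|$ have a partner in class 4. By (S3), at most $n/k_2$ matching edges of class 3 have rank at most $k_2$. Each of these three numbers is at most $n/K^4$, which proves the claim. Let $S$ be the set of inactive agents matched at rank above $k_2$.

*Step 4: few matching edges have class 1.* Let $C$ be the set of dishonest agents whose partner is in class 1. Suppose $|C|\ge nLK^5/r$. By (T4), at least $n$ pairs of $S\times C$ have rank in $(k_2/2,k_2]$. Each such pair blocks unless it lies in $G_1$. Since $k_2/2\ge Kk_1$, at most $n/L^4$ of them lie in $G_1$. This leaves more than $b$ blocking pairs. Hence $|C|<nLK^5/r$.

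*Step 5: few active agents are off their menus.* Suppose that $a$ of them are, and let $A$ be the set of their partners. Then $A\cap Z=\emptyset$. By (T5), at least $nK^6/(8r)$ agents outside $W\cup\Gamma_{Kr}(Z)$ have a member of $A$ among their top $k_1$ choices.

The members of $A$ have partners in class 0. So each of these honest agents is in a blocking pair or is matched at rank at most $k_1$. In the latter case it lies in $Y\setminus\Gamma_{Kr}(Z)$, or uses an edge of $\Gamma_{k_1}\setminus G_1$, or is matched into $C$. Therefore
$$\frac{nK^6}{8r}\le b+\frac u{L^3}+\frac n{k_1}+|C|\le\frac{2nLK^5}{r},$$
which is false. The number of active agents off their menus is thus at most $a-1<nK^9/r^2$. ∎

#### 4.2.4 Learning the sketches

Next, we show that forcing agents onto their menus produces a sketch. The counting resembles the analysis of greedy edge coloring.

**Lemma 4.** *Consider a pass of length $4k$ with batch size $m\in\{m_0,m_1\}$, where $b\le m/(Kk)$. Call an execution* useful *for $w$ if $w$ is active and at most $m/(Kk)$ active agents get an off-menu partner of rank at most $k$. Suppose that, given any history, each execution is useful for each given agent of its batch with probability $1-O(1/L)$. Then the recorded pairs form a $k$-sketch with probability at least $1-1/n$.*

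*Proof.* Property (S1) is immediate. Put $s=Kk$, and call an active agent *deep* in an execution if it is matched at rank above $s$.

At most $32m/s$ agents are deep in any execution. Otherwise, take a set $B$ of $\lfloor32m/s\rfloor+1$ deep agents. By (T2), at least $(s/8-4k)|B|>2m$ agents of $\Gamma_s(B)\cap E$ are on the menus of all members of $B$. Each of them is in a blocking pair or has an active partner. This is impossible, since $b+m\le2m$.

There are at most $4n/m$ combinations of a batch and a half. So at most $(4n/m)\cdot4k\cdot32m/s=512n/K$ recorded pairs have rank above $s$. This proves (S2).

For a given agent and half, more than $k$ executions fail to be useful with probability at most $2^{4k}(O(1/L))^k\le2^{-k}$. With probability at least $1-1/n$, this happens for no agent and half.

Fix a batch $W$, a half $E$, and a pair $(w,d)\in\Gamma_k\cap(W\times E)$ that is never recorded. In fewer than $k$ executions, $w$ records a partner better than $d$. By (T1), in at most $k$ executions another agent records $d$ at rank at most $s$. At least $k$ useful executions remain. In each of them one of the following occurs:

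- $w$ gets an off-menu partner better than $d$;
- $(w,d)$ blocks;
- $d$ is matched to a deep agent.

Let $M$ be a matching of such pairs. One execution accounts for at most $m/s+b+32m/s\le34m/s$ pairs of $M$ in this way. Hence $k|M|\le4k\cdot34m/s$. Summing over batches and halves bounds every matching of unrecorded pairs of $\Gamma_k$ by $544n/(Kk)$. This proves (S3). ∎

**Lemma 5.** *With probability $1-o(1)$, the attacker obtains sketches at all scales within $O(K^{50}+K^4r^*)$ executions.*

*Proof.* For $k\le K^{16}$, use a pass with batch size $m_0$. All agents of the batch $W$ are active, and every $d$ ranks $H\setminus W$ in index order.

Apply Lemma 2 to the turns of $H\setminus W$, with menus $D$. Let $X$ collect the picks that define $Z_W$. Let $X'$ start as the set of on-menu partners of $W$ and collect the actual partners of $H\setminus W$. A turn is regular unless its agent is in a blocking pair. An off-menu partner of $W$ outside $Z_W$ lies in the final set $X\setminus X'$, so there are at most $b$ such partners. By (T7) and (2), at most $m_0/K^{17}$ active agents get an off-menu partner of rank at most $k$. Lemma 4 applies.

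Now suppose that sketches up to scale $r<r^*$ are known, and let $k=Kr$. Use a pass with batch size $m_1$, consisting of probes at scale $r$ with pool $E$. An agent of the batch is inactive with probability at most $4kp=4/K^2$. By (T6) and Lemma 3, with probability $1-O(1/L)$ the number of active agents off their menus is below
$$\frac{nK^9}{r^2}\le\frac n{K^7r}\le\frac{m_1}{Kk}.$$
Also $b\le m_1/(Kk)$ by (2). Lemma 4 gives a $k$-sketch.

There are at most $L$ scales, and a pass takes $O(kn/m)$ executions. ∎

#### 4.2.5 Reading the lists

*Proof of Theorem 1.* After Lemma 5, run one pass of length $T=\lfloor(1-1/L)t/2\rfloor$ with batch size $m=m_2$. Each execution is a probe at scale $r^*$ with pool $P=E\setminus\bigcup_{w\in W}F_w$. The whole batch is thus active. Set $\mathrm{est}_w(d)=2i$ if $w$ records $d$ in the $i$-th execution for its batch and the half of $d$. Set $\mathrm{est}_w(d)=t$ if $w$ never records $d$. Since $m\ge n/(2Lt)$, the total number of executions is $O(t^2L)$.

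We first check that the pool always satisfies the hypothesis of Lemma 3. If $m\ge2$, at most $mt\le n/L$ agents are recorded, and (T6) suffices. If $m=1$, every menu element that $w$ prefers to its partner forms a blocking pair with $w$. So every recorded agent has position at most $T+b$ within $E$ in the list of $w$. The last $\lfloor n/(3L)\rfloor$ choices of $w$ in $E$ therefore stay in the pool, and (T6) again suffices.

Consequently, in each execution, with probability $1-O(1/L)$, at most $n/(Kt)\le m/L$ agents of $W$ are off their menus.

Call a pair $(w,d)\in\Gamma_t$ *delayed* in an execution if $d$ is on the menu of $w$ and $w$ records neither $d$ nor a better partner. Then $w$ is off its menu, or $(w,d)$ blocks, or $d$ is matched to another agent of $W$. By (T1), the last case covers at most $mL$ pairs. The expected number of pairs delayed in one execution is therefore at most
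$$O(mt/L)+b+mL=O(mt/L).$$
Over the whole pass, the expected number of delays is $O(nt^2/L)$.

Let $(w,d)\in\Gamma_t$ be delayed $e$ times, and let $\rho$ be the position of $d$ within its half. If $d$ is recorded in execution $i$, then $i\le\rho+e$. If it is never recorded, then $T\le\rho+e$. In both cases (T8) gives
$$\mathrm{est}_w(d)\le\mathrm{rk}_w(d)+2e+O(t/L).$$
Pairs outside $\Gamma_t$ are not overestimated. The total overestimate thus has mean $O(nt^2/L)$.

Each agent uses each value $2i$ with $i\le T$ at most twice. Hence
$$\sum_d\bigl(t-\mathrm{est}_w(d)\bigr)\le\sum_{j=1}^t(t-j)=\sum_d\bigl(t-\min\{\mathrm{rk}_w(d),t\}\bigr).$$
So the total underestimate is at most the total overestimate. Markov's inequality finishes the proof. ∎

### 4.3 Analysis of Reserve&Repair

We now show that the budget $n/\sqrt t$ is also sufficient, up to logarithmic factors. The guarantee must hold for all $\Pi^D$ at once, so we derive it from properties of $\Pi^H$ alone. Let $L^4\le t\le n$ and $q=\lceil n/\sqrt t\rceil$.

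**Lemma 6.** *With probability at least $1-1/n$, the following hold.*

- **(A1)** *Every set $X$ of at most $n/4$ agents on one side satisfies $|\Gamma_{L^2}(X)|\ge2|X|$.*
- **(A2)** *For $s\in\{L^2,t\}$, any $B\subseteq H$ and $Z\subseteq D$ with $|B|,|Z|\ge4nL/s$ are joined by an edge of $\Gamma_s$.*
- **(A3)** *Let $A,Z\subseteq D$ be disjoint, with $|Z|=q$. At most $5|A|n/q+10(|A|+q)L$ pairs $(h,d)\in H\times A$ are such that $h$ prefers $d$ to all of $Z$.*

*Proof.* For (A1), fix a set of size $x$ and a set of size $2x$ on the other side. The second contains all neighbors of the first with probability at most $2^{-L^2x}$ if the first is honest, and at most $e^{-L^2x/2}$ if it is dishonest. There are at most $n^{3x}$ choices on each side.

For (A2), two fixed sets of size $x=\lceil4nL/s\rceil$ have no edge between them with probability at most $e^{-sx^2/n}\le e^{-4Lx}$. There are at most $n^{2x}$ choices.

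For (A3), first let $|A|\le q$. Let $X_h$ count the members of $A$ that $h$ prefers to all of $Z$. Then $\Pr[X_h\ge j]\le\theta^j$, where $\theta=|A|/(|A|+q)\le1/2$. It follows that $\mathbb E[(3/2)^{X_h}]\le1+2\theta$. By independence and Markov's inequality,
$$\Pr\Bigl[\sum_hX_h\ge5|A|n/q+10qL\Bigr]\le e^{-4qL}.$$
There are at most $n^{2q}$ choices of $A$ and $Z$. A larger set $A$ splits into $\lceil|A|/q\rceil$ parts of size at most $q$. ∎

The next lemma shows that each repair is short.

**Lemma 7.** *Assume (A1) and (A2). Every matching that is not perfect has an augmenting path of length $O(L)$ whose new edges lie in $\Gamma_{L^2}$. In particular, $\Gamma_{L^2}$ has a perfect matching.*

*Proof.* Direct the edges of $\Gamma_{L^2}$ from $H$ to $D$, and the matching edges from $D$ to $H$. Search forward from an unmatched honest agent. Unless the search meets an unmatched dishonest agent, (A1) doubles the number of honest agents reached every two steps, until it exceeds $n/4$. The same holds for a backward search from an unmatched dishonest agent. By (A2), an edge of $\Gamma_{L^2}$ joins the two resulting sets.

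In every case there is a directed walk of length $O(L)$ from an unmatched honest agent to an unmatched dishonest agent. A shortest such walk is an augmenting path. Augmenting repeatedly from the empty matching gives the last claim. ∎

The reserve itself needs at most one repair, whatever the attacker submits.

**Lemma 8.** *Throughout Step 2 of Algorithm 1, $|\sigma(S)\setminus Z(S)|\le1$.*

*Proof.* The claim holds for $S=\emptyset$. If the added agent has $\sigma(h)\in Z(S)$, then by (1) the set $\sigma(S)\setminus Z(S)$ does not grow. If no such agent exists, then $Z(S)\subseteq\sigma(S)$. Only $n-|S|$ agents propose, so $|Z(S)|\ge|S|$, and hence $Z(S)=\sigma(S)$. By (1), adding any agent then leaves a difference of size at most one. ∎

**Theorem 2.** *Let $L^4\le t\le n$. Reserve&Repair is deterministic, runs in polynomial time, and reads only the top $t$ entries of each honest list. With probability at least $1-1/n$ over $\Pi^H$, it returns for every $\Pi^D$ a perfect matching with $O(nL^2/\sqrt t)$ blocking pairs.*

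*Given the top $t$ entries and the view of any attacker, the remaining entries of the honest lists are in independent, uniformly random order.*

*Proof.* The algorithm uses only $\Pi^D$ and the top $t$ entries, which gives the privacy claim. For the number of blocking pairs, assume (A1)–(A3) and fix any $\Pi^D$. By Lemma 7, every step succeeds.

Let $S$ be the final reserve and $Z=Z(S)$. Then $|Z|\ge q\ge4nL/t$. A proposer left unmatched by $M(S)$ has proposed to all of its top $t$ choices, so it has no $\Gamma_t$-edge to $Z$. By (A2), there are fewer than $4nL/t$ such proposers. By Lemma 8, Step 4 therefore makes at most $4nL/t+1$ augmentations. By Lemma 7, their paths contain $O(nL^2/t)$ agents in total. Let $A$ be the set of dishonest agents on these paths.

An honest agent in $S$ or on a path ends with one of its top $L^2$ choices. Such agents are in at most
$$L^2\bigl(q+O(nL^2/t)\bigr)=O(nL^2/\sqrt t)$$
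blocking pairs.

Every other honest agent $h$ keeps its partner from $M(S)$. Suppose that $(h,d)$ blocks. Then $h$ proposed to $d$ and was rejected. Hence $d\notin Z$, and $h$ prefers $d$ to all of $Z$. Moreover, $d$ prefers its partner in $M(S)$ to $h$, so its partner must have changed. Thus $d\in A\setminus Z$. Apply (A3) to $A\setminus Z$ and any $q$ agents of $Z$. The number of these pairs is at most
$$5|A|n/q+10(|A|+q)L=O(nL^2/\sqrt t).\qquad∎$$

### 4.4 The Trade-off

The two theorems determine the leakage of the best possible algorithm.

**Corollary 1.** *Fix $\varepsilon>0$, let $1\le b\le n^{1-\varepsilon}$, and let $\Pi^H$ be uniformly random. Among algorithms that are $b$-stable on every matrix, the least leakage is*
$$\widetilde\Theta\bigl(\min\{n^2,\;n^3/b^2\}\bigr)\ \text{bits}.$$

*Proof.* For the upper bound, let $t=\lceil cn^2L^4/b^2\rceil$ for a large constant $c$. If $t>n$, use any stable algorithm, which leaks at most $n^2L$ bits. Otherwise run Reserve&Repair, and replace its output by a stable matching whenever it has more than $b$ blocking pairs. Under (A1)–(A3) this never happens.

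The attacker's view is then determined by its coins, one bit indicating whether (A1)–(A3) hold, and either the top $t$ entries or the whole matrix. The last case has probability at most $1/n$. So the leakage is at most $1+ntL+nL$.

For the lower bound, apply Theorem 1 with $t=\min\{n,\lfloor n^2/(b^2L^{130})\rfloor\}$. By construction, each set $R_h=\{d:\mathrm{est}_h(d)\le t/5\}$ has size at most $n/5$. With probability $1-o(1)$, at least half of the pairs $(h,d)\in\Gamma_{t/10}$ have $d\in R_h$, because each other such pair contributes an error of at least $t/10$. For a matrix independent of the sets $R_h$, this event has probability $e^{-\Omega(nt)}$ by a Chernoff bound. The data-processing inequality for relative entropy now gives mutual information $\Omega(nt)$. ∎

## 5 Conclusion

For uniformly random honest preferences and a fully colluding other side, hiding everything below rank $t\ge\operatorname{polylog} n$ costs $\widetilde\Theta(n/\sqrt t)$ blocking pairs, as long as $t=o(n)$. Reserve&Repair achieves this bound. With a polylogarithmic factor fewer, the attack of Theorem 1 approximately recovers the top $2t$ choices.

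Some assumption on the honest preferences is needed. Suppose that all honest agents share one random list and the attacker submits a common list. An algorithm that reads only the top $t$ entries then has at least $\frac12\binom{n-t}2$ blocking pairs in expectation. The trade-off for partly correlated preferences remains open.

Our results are asymptotic, and the logarithmic factors in the attack are too large to say anything about markets of realistic size. Reducing these factors and treating smaller coalitions are natural next questions.

## References

[1] S. A. Fahrenkrog-Petersen, A. Figiel, D. Melnyk, T. Milentijević, S. Schmid. Privacy attacks on stable marriage. arXiv:2607.13015, 2026.

[2] D. Gale, L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.

[3] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

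[4] P. Golle. A private stable matching algorithm. *Financial Cryptography*, 2006.

[5] S. Kannan, J. Morgenstern, A. Roth, Z. S. Wu. Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy). *SODA*, 2015.

[6] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. *STOC*, 2014.

[7] H. B. Hu, D. Nguyen, M. A. Rahimian. Matching under metric privacy. arXiv:2611.31208, 2026.

[8] P. Biró, D. F. Manlove, S. Mittal. Size versus stability in the marriage problem. *Theoretical Computer Science*, 2010.

[9] P. Floréen, P. Kaski, V. Polishchuk, J. Suomela. Almost stable matchings by truncating the Gale–Shapley algorithm. *Algorithmica*, 2010.

[10] Y.-J. Chang, K. Chatterjee. A few shared random bits suffice for constant-round almost stable matching. arXiv:2608.24102, 2026.

[11] Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, W. Rosenbaum. A stable marriage requires communication. arXiv:1405.7709, 2014.

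[12] Y. Kanoria, S. Min, P. Qian. The competition for partners in matching markets. arXiv:2006.14653, 2020.

[13] A. Potukuchi, S. Singh. Unbalanced random matching markets with partial preferences. arXiv:2402.09667, 2024.

[14] I. Ashlagi, Y. Kanoria, J. D. Leshno. Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy*, 2017.

[15] Y. A. Gonczarowski. Manipulation of stable matchings using minimal blacklists. *EC*, 2014.

[16] D. Gusfield, R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
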